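# Precise Asymptotics of Polynomial Termination Time in VASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination complexity $\mathcal L(n)$ of a vector addition system with states (VASS) is the length of a longest computation whose initial counter values are at most $n$. Brázdil et al. showed that $\mathcal L(n)/n$ converges for strongly connected VASS of linear complexity. For higher degrees, their work and its successors determine $\mathcal L$ up to a constant factor. We prove that every VASS with polynomially bounded termination complexity satisfies $\mathcal L(n)=cn^k+O(n^{k-\delta})$, where $k$ is an integer, $c>0$, and $\delta>0$ depends only on $k$. The VASS need not be strongly connected, and its counters may grow at different polynomial rates. The constant $c$ can be computed from the VASS to any prescribed precision. We also show that $c$ can be transcendental already for $k=2$, and that no single $\delta>0$ works for all degrees.

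## 1 Introduction

A vector addition system with states is a finite graph whose transitions add integer vectors to $d$ counters. A transition is available only if it leaves all counters non-negative. VASS serve as abstractions of programs with integer variables and of systems with many identical processes. In both uses, the worst-case running time on inputs of size $n$ is described by the *termination complexity* $\mathcal L(n)$.

Brázdil, Chatterjee, Kučera, Novotný, Velan and Zuleger [5] obtained two results of different precision. For strongly connected VASS of linear complexity, they proved $\mathcal L(n)\sim cn$, where $c$ is the value of a linear program. For terminating strongly connected VASS with a positive quasi-ranking function, which keeps all counters in $O(n)$, they proved $\mathcal L(n)=\Theta(n^k)$. The second result was later extended to all VASS of polynomial complexity [12, 2]. These results leave open whether $\mathcal L(n)/n^k$ converges or oscillates.

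**Our contribution.** We obtain the precision of the first result for all VASS of polynomial complexity.

*Precise polynomial bounds.* If $\mathcal L$ is bounded by a polynomial, then
$$\mathcal L(n)=cn^k+O(n^{k-\delta}),\qquad \delta=(2k+4)^{-(k+2)},$$
for an integer $k\ge1$ and a real $c>0$ (Theorem 1).

*Computability.* An algorithm takes such a VASS and a rational $\varepsilon>0$, and returns $c$ up to an error of $\varepsilon$. We make no efficiency claim for this algorithm.

*Limitations.* The constant can be transcendental for a strongly connected quadratic VASS (Theorem 8). So the description of $c$ by a rational linear program does not extend to degree two. Moreover, for $k\ge3$, no $\delta>1/k$ is valid for all VASS of degree $k$ (Theorem 9).

The main tool is a method for transferring a computation from one input size to any other large size, whether larger or smaller.

**Motivation and illustration of our results.** Consider a worker that uses one unit from each of two buffers per job. Either buffer can be refilled, but every refill permanently reduces the capacity of the second buffer by one. The following VASS $\mathcal A_{\rm buf}$ models this. Its counters $(x,x',y,y')$ hold the available and used units of the two buffers.

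| Transition | Update | Meaning |
|---|---|---|
| $p\to p$ | $(-1,1,-1,1)$ | do a job |
| $p\to r$ | $(0,0,-1,0)$ | start refilling buffer 1 |
| $r\to r$ | $(1,-1,0,0)$ | refill one unit |
| $p\to q$ | $(0,0,0,-1)$ | start refilling buffer 2 |
| $q\to q$ | $(0,0,1,-1)$ | refill one unit |
| $q\to p$, $r\to p$ | $(0,0,0,0)$ | resume work |

The algorithm of [5] reports $\Theta(n^2)$. The precise answer is $\mathcal L(n)\sim12(1-\ln2)\,n^2$.

**Related work.** *Asymptotic analysis of VASS.* Leroux [11] proved that termination complexity is either polynomially bounded or at least exponential, and that the two cases can be distinguished in polynomial time. Zuleger [12] determined the degree for all strongly connected polynomial VASS. Ajdarów and Kučera [2] removed the connectivity assumption and classified the complexity of the associated decision problems. Faster growth is studied in [10], and probabilistic VASS in, for example, [1]. None of these works determines leading constants. For workflow nets, the constant in a linear bound is studied in [7]. We rederive the known bound $\Theta(n^k)$ along the way, because we need computable constants in it.

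*Techniques.* Recursive decomposition into strongly connected components goes back to [8, 9] and underlies [5]. Our tree of components and its layer-by-layer constraints are modelled on [12]. Propagating exponents along a chain of components, and combining computations that have separate budgets, follows [2]. We also use a rounding argument of Beck and Fiala [4] and Bárány and Grinberg [3]. The new ingredients are coordinates in which computations of different sizes can be compared, and the transfer of computations between sizes.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $\vec n$ for the vector $(n,\dots,n)$. Inequalities between vectors are componentwise.

The integers $n,N,M$ are called *scales*. A statement with $O$ or $\Omega$ in its hypothesis is read uniformly: for every choice of the constants in the hypothesis, there are constants for the conclusion and a threshold above which the scales must lie. These depend only on the chosen constants, the VASS, and the exponents introduced below.

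### 2.1 Syntax and semantics of VASS

A *$d$-dimensional VASS* is a pair $\mathcal A=(Q,T)$, where $Q$ is a finite non-empty set of states and $T\subseteq Q\times\mathbb Z^d\times Q$ is a finite set of transitions. Every state has an outgoing transition. The columns of the *update matrix* $U\in\mathbb Z^{d\times T}$ are the vectors labelling the transitions. An *SCC* is a maximal strongly connected subgraph with at least one transition.

Paths may be empty, and a *cycle* is any closed path. The vector $\#\pi\in\mathbb N^T$ counts the occurrences of transitions in a path $\pi$. Its *effect* is $\operatorname{eff}(\pi)=U\#\pi$. With $\sigma$ ranging over all prefixes of $\pi$, we put
$$\operatorname{drop}(\pi)(i)=\max_\sigma\,\bigl(-\operatorname{eff}(\sigma)(i)\bigr),\qquad \operatorname{swing}(\pi)(i)=\max_\sigma|\operatorname{eff}(\sigma)(i)|.$$
Thus $\pi$ can be executed from a counter vector $v$ exactly when $\operatorname{drop}(\pi)\le v$.

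A *circulation* is a vector $z\in\mathbb R^T$, possibly with negative entries, whose inflow equals its outflow at every state. Suppose an integer circulation is positive on a strongly connected subgraph and zero elsewhere. By Euler's theorem it equals $\#\gamma$ for a cycle $\gamma$, which may start at any state of that subgraph.

### 2.2 Termination complexity of VASS

The *termination complexity* $\mathcal L(n)$ is the supremum of the lengths of paths $\pi$ with $\operatorname{drop}(\pi)\le\vec n$. This agrees with the definition in [5], since larger counter values never disable a path. We call $\mathcal A$ *polynomial* if $\mathcal L$ is bounded by a polynomial.

## 3 Polynomial Termination Time

**Theorem 1.** *Let $\mathcal A$ be a polynomial VASS.*

*(A) There are an integer $k\ge1$ and a real $c>0$ such that $\mathcal L(n)=cn^k+O(n^{k-\delta})$, where $\delta=(2k+4)^{-(k+2)}$.*

*(B) Given $\mathcal A$ and a rational $\varepsilon>0$, one can compute $k$ and a rational number within $\varepsilon$ of $c$.*

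**Intuition:** We turn a longest computation at scale $n$ into a computation at scale $N$ with almost the same normalized length. First we cut it into $O(n)$ pieces that lie in deeper layers of the VASS, and rescale the pieces recursively. We group the pieces into blocks, and use each block $N/n$ times on average.

A block moves the counters in two ways. In *slow* directions, its contribution matters only when summed over many blocks, and repetition scales this sum correctly. In *fast* directions, a single block can cross a constant fraction of a counter's range. Before each block we therefore steer the fast coordinates to the values at which that block originally started. Steering follows a nearly straight line, so convexity keeps the counters nearly non-negative. Its cost is small compared with a long block. A small reserve, prepared beforehand, absorbs the remaining errors.

We develop this construction for a strongly connected VASS $C$, and treat general VASS at the end of the section.

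### 3.1 Layers and norms

Fix an integer $h$ and *exponents* $e(i),\tau(t)\in\{1,\dots,h\}$ for all counters $i$ and transitions $t$ of $C$. Let $D_n$ be the diagonal matrix with entries $n^{-e(i)}$.

We define a tree whose nodes are labelled by strongly connected subgraphs. The root is $C$ and has depth $0$. The children of a node $\nu$ of depth $j$ are the SCCs formed by the transitions $t$ of $\nu$ with $\tau(t)\ge j+2$. All depths are less than $h$. A transition of $\nu$ is *inner* if it belongs to a child, and *outer* otherwise. Throughout, $j$ is the depth of $\nu$, and $\mu$ ranges over the children of $\nu$.

A path $\pi$ in $\nu$ is *$n$-tame in $\nu$* if
$$\#\pi(t)=O(n^{\tau(t)-j})\ \text{ for all transitions } t \text{ of }\nu,\qquad D_n\operatorname{swing}(\pi)=O(1).$$

Choose an undirected spanning tree of $C$ that restricts to a spanning tree of every node. Such a tree can be built bottom-up, since siblings have disjoint state sets. The transitions outside it are *chords*. A circulation is determined by its values on the chords, which are arbitrary, and it is integral if these values are. We write $[z]$ for the circulation obtained by rounding the chord values of $z$ down. Then $[z]=z+O(1)$.

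Let $Z_\nu$ be the space of circulations supported in $\nu$. Let $Y_\nu$ be the subspace of those that vanish on inner chords. Then
$$Z_\nu=Y_\nu\oplus\bigoplus_\mu Z_\mu ,$$
and we write $z=y+\sum_\mu z_\mu$ accordingly.

For a path $\pi$, let $\pi^\circ$ be the circulation that agrees with $\#\pi$ on the chords. It is additive under concatenation, and lies in $Z_\nu$ if $\pi$ lies in $\nu$. Also $|\pi^\circ-\#\pi|\le1$, because the difference is a unit flow along the tree between the endpoints of $\pi$.

We define two norms on $Z_\nu$ recursively:
$$\|z\|'_{\nu,n}=\max\Bigl(|y|,\ \max_\mu\|z_\mu\|_{\mu,n}\Bigr),\qquad \|z\|_{\nu,n}=\max\Bigl(\tfrac1n\|z\|'_{\nu,n},\ |D_nUz|\Bigr).$$
Induction from the leaves gives the following properties.

* **(N1)** Each norm is a maximum of finitely many terms $n^{-p}|\ell(z)|$, with fixed rational linear forms $\ell$ and integers $0\le p\le2h$. Hence, for $M\le N$, both norms satisfy $\|z\|_N\le\|z\|_M\le(N/M)^{2h}\|z\|_N$. For the unprimed norm, all $p$ are at least $1$, so $\|z\|_{\nu,n}=O(|z|/n)$.
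* **(N2)** $|z(t)|=O(n^{\tau(t)-j})\,\|z\|_{\nu,n}$ for every transition $t$ of $\nu$.
* **(N3)** $|D_nUz|=O(\|z\|'_{\nu,n})$.

The next three lemmas are proved in the appendix. The first two relate the norms to tame paths.

**Lemma 2.** *Let $\pi$ be $n$-tame in $\nu$. Then $\pi$ is a concatenation of $O(n)$ pieces, each of which is an outer transition or an $n$-tame path in a child. Moreover, $\|\pi^\circ\|_{\nu,n}=O(1)$.*

**Lemma 3.** *Let $z\in Z_\nu$ be integral, with $\|z\|_{\nu,n}=O(1)$ and $z(t)=\Omega(n^{\tau(t)-j})$ for all transitions $t$ of $\nu$. Then $z=\#\gamma$ for a cycle $\gamma$ that is $n$-tame in $\nu$ and starts at any prescribed state of $\nu$.*

We call the exponents *full* if, for all large $n$, there is a circulation $g(n)$ with $\|g(n)\|_{C,n}=O(1)$ and $g(n)(t)=\Omega(n^{\tau(t)})$ for all $t$.

**Lemma 4.** *Given $C$, $h$ and $e_0\in\{1,\dots,h\}^d$, one can compute exponents $e\ge e_0$ and $\tau$, all in $\{1,\dots,h\}$, with the following properties.*

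*(a) Every path in $C$ with length $O(n^h)$ and drop $O(n^{e_0(i)})$ in each counter $i$ is $n$-tame in $C$.*

*(b) The exponents are full.*

*(c) There is an integer $b$ such that, for all large $M$, some path in $C$ started with counter values $(bM)^{e_0(i)}$ keeps each counter $i$ at least $M^{e_0(i)}$, and ends with values at least $M^{e(i)}$.*

### 3.2 Normal coordinates

We construct linear automorphisms $A_\nu(n)$ and $B_\nu(n)$ of $Z_\nu$ such that
$$|A_\nu(n)z|=\Theta(\|z\|_{\nu,n}),\qquad |B_\nu(n)z|=\Theta(\|z\|'_{\nu,n}).\tag{1}$$
Their entries, and those of their inverses, will be Laurent polynomials in $n$ with rational coefficients. We repeatedly use that a Laurent polynomial which stays bounded as $n\to\infty$ is a constant plus $O(1/n)$.

Let $B_\nu(n)$ be the identity on $Y_\nu$ and $A_\mu(n)$ on each $Z_\mu$. By induction, it satisfies (1). By (N3), the map $D_nUB_\nu(n)^{-1}$ is bounded, so
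$$D_nUB_\nu(n)^{-1}=H+O(1/n)\tag{2}$$
for a fixed linear map $H:Z_\nu\to\mathbb R^d$. This map vanishes on $Y_\nu$, because $D_n\to0$. Choose a rational projection $\Pi$ of $Z_\nu$ onto $\ker H$, and set
$$A_\nu(n)=\bigl(\tfrac1n\Pi+\mathrm{id}-\Pi\bigr)B_\nu(n).$$
The first factor has inverse $n\Pi+\mathrm{id}-\Pi$. We have $|x-\Pi x|=\Theta(|Hx|)$ for all $x$. For $x=B_\nu(n)z$, equation (2) therefore gives
$$\|z\|_{\nu,n}=\Theta(|x|/n+|Hx|)=\Theta(|\Pi x|/n+|x-\Pi x|),$$
which proves (1).

For a path $\sigma$ in $\nu$, write
$$x_n(\sigma)=B_\nu(n)\sigma^\circ,\qquad \xi_n(\sigma)=A_\nu(n)\sigma^\circ .$$
We call $x_n(\sigma)/n$ the *slow part* of $\sigma$, and $Hx_n(\sigma)=H\xi_n(\sigma)$ its *fast part*. The vector $\xi_n(\sigma)$ is a linear function of these two parts, and this function does not depend on $n$.

The map $D_nUA_\nu(n)^{-1}$ is bounded by (1). By (N2), so is the $t$-th coordinate of $A_\nu(n)^{-1}$ divided by $n^{\tau(t)-j}$. Hence there are fixed linear maps $G$ and $G_t$ such that, whenever $\xi_n(\sigma)=O(1)$,
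$$D_n\operatorname{eff}(\sigma)=G\xi_n(\sigma)+O(1/n),\qquad \frac{\#\sigma(t)}{n^{\tau(t)-j}}=G_t\xi_n(\sigma)+O(1/n).\tag{3}$$
So preserving $\xi$ across scales preserves normalized effects and transition counts.

### 3.3 Transferring a path between scales

In this subsection the exponents are assumed to be full. We first show how to steer the fast part along a line.

**Lemma 5.** *Let $N^{-1/(2h+2)}\le\alpha\le1$, let $p,q$ be states of $\nu$, and let $u=O(1)$ lie in the image of $H$. There is a path $\kappa$ from $p$ to $q$ in $\nu$ such that*
$$x_N(\kappa)=O(\alpha^{-2h}),\qquad Hx_N(\kappa)=u+O(\alpha),\qquad D_N\operatorname{eff}(\kappa)=u+O(\alpha).$$
*For every prefix $\sigma$ of $\kappa$, the vector $D_N\operatorname{eff}(\sigma)$ is within $O(\alpha)$ of the segment from $0$ to $u$.*

*Proof.* Put $M=\lceil\alpha N\rceil$. Define circulations down the tree by $g_C=g(M)$ and $g_\mu=(g_\nu)_\mu/M$. By induction on the depth,
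$$\|g_\nu\|_{\nu,M}=O(1),\qquad g_\nu(t)=\Omega(M^{\tau(t)-j})\ \text{ for } t\text{ in }\nu .$$
The first bound passes to the children by the definition of the norms. The second passes to them because the $Y_\nu$-component $y$ of $g_\nu$ is $O(M)$, while $\tau(t)-j\ge2$ for inner $t$.

Let $\bar g=\sum_\mu g_\mu=(g_\nu-y)/M$. Then $(U\bar g)(i)=O(M^{e(i)-1})$. Together with (N1), this gives
$$D_NU\bar g=O(1/N),\qquad \|\bar g\|'_{\nu,N}=O(1).\tag{4}$$

Since $H$ vanishes on $Y_\nu$, there is $x\in\bigoplus_\mu Z_\mu$ with $Hx=u$ and $x=O(1)$. Let $w=B_\nu(N)^{-1}x$, which also lies in $\bigoplus_\mu Z_\mu$. By (1) and (N1), $\|w\|'_{\nu,M}=O(\alpha^{-2h})$.

Put $P=\lceil a\alpha^{-2h}\rceil$. For a large enough constant $a$, property (N2) at the children gives $|w(t)|/P\le\bar g(t)/2$ for every inner $t$. Lemma 3, at scale $M$, then realizes each child component of $[\bar g+w/P]$ by a cycle. Insert these cycles into a fixed cycle that starts at $p$ and visits all states of $\nu$. The resulting cycle $\theta$ satisfies
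$$\#\theta=w/P+\bar g+O(1),\qquad D_N\operatorname{swing}(\theta)=O(\alpha).$$

The bounds (4) remain true when a bounded circulation is added to $\bar g$. Using (2), we obtain
$$x_N(\theta)=O(1),\qquad Hx_N(\theta)=u/P+O(1/N),\qquad D_N\operatorname{eff}(\theta)=u/P+O(1/N).$$
Let $\kappa$ be $\theta^P$ followed by a shortest path to $q$ in $\nu$. All claims follow, since $P/N=O(\alpha)$. ∎

To choose how often each block is used, we need a standard rounding fact [3, 4]. Its short proof is included in the appendix.

**Lemma 6.** *For $v_1,\dots,v_r\in\mathbb R^{f}$ and a real $\lambda\ge0$, there are $\lambda_1,\dots,\lambda_r\in\mathbb N$ such that every prefix sum of the vectors $(\lambda_l-\lambda)v_l$ has norm at most $f\max_l|v_l|$.*

For scales $n$ and $N$, in either order, put
$$m=\min(n,N),\qquad \alpha_j=m^{-(2h+2)^{j-h}}\quad(0\le j\le h).$$

**Lemma 7 (Transfer).** *For every path $\pi$ that is $n$-tame in $\nu$, there is a path $\pi'$ in $\nu$ with the same endpoints such that*
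$$\xi_N(\pi')=\xi_n(\pi)+O(\alpha_j),\qquad D_N\operatorname{drop}(\pi')\le D_n\operatorname{drop}(\pi)+O(\alpha_j).$$

*Proof.* We use induction from the leaves. At a leaf, the argument below does not invoke the induction hypothesis. Put
$$\alpha=\alpha_j,\qquad \beta=\alpha_{j+1}=\alpha^{2h+2},\qquad s=\lceil\alpha^{-2h-1}\rceil .$$
Since $\beta\ge1/m$, each of $s\beta$, $s/m$ and $\alpha^{-2h}/s$ is $O(\alpha)$.

*Constructing the blocks.* Cut $\pi$ into pieces by Lemma 2. Every piece $\sigma$ has $x_n(\sigma)=O(1)$. It can be replaced by a path $\sigma'$ with the same endpoints and
$$x_N(\sigma')=x_n(\sigma)+O(\beta),\qquad D_N\operatorname{drop}(\sigma')\le D_n\operatorname{drop}(\sigma)+O(\beta).$$
For a piece in a child $\mu$, this is the induction hypothesis, as $B_\nu$ restricts to $A_\mu$. For an outer transition, take $\sigma'=\sigma$. The $Y_\nu$-components of $x_n(\sigma)$ and $x_N(\sigma)$ then agree, and the other components are $O(1/m)$ by (N1). In both cases, (2) also gives $D_N\operatorname{eff}(\sigma')=D_n\operatorname{eff}(\sigma)+O(\beta)$.

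Group consecutive pieces into blocks $\pi_1,\dots,\pi_r$ of at most $s$ pieces each, with $r=O(n/s)$. Let $\pi'_l$ be obtained by replacing the pieces of $\pi_l$, and put $x_l=x_n(\pi_l)=O(s)$. Summing the errors within a block yields
$$x_N(\pi'_l)=x_l+O(\alpha),\qquad D_N\operatorname{drop}(\pi'_l)\le D_n\operatorname{drop}(\pi_l)+O(\alpha).\tag{5}$$
Write $\pi_{<l}=\pi_1\cdots\pi_{l-1}$ for $1\le l\le r+1$. These prefixes are tame, so their vectors $\xi_n$ and their fast parts are $O(1)$.

*Choosing the multiplicities.* Apply Lemma 6 to the vectors $(x_l,s)$ with $\lambda=N/n$. Let $l_1\le\dots\le l_R$ list each index $l$ exactly $\lambda_l$ times, and put $l_{R+1}=r+1$. The last coordinate shows that $R=rN/n+O(1)$, so $R+1=O(N/s)$. The other coordinates give, for $1\le q\le R+1$,
$$\frac{x_{l_1}+\dots+x_{l_{q-1}}}{N}=\frac{x_n(\pi_{<l_q})}{n}+O(s/m).\tag{6}$$
Indeed, rounding contributes $O(s/N)$. The at most $N/n+O(1)$ earlier copies of block $l_q$ contribute $O(s/n+s/N)$.

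*Linking the blocks.* We construct
$$\pi'=\kappa_1\,\pi'_{l_1}\,\kappa_2\,\pi'_{l_2}\cdots\kappa_R\,\pi'_{l_R}\,\kappa_{R+1}$$
from left to right, starting at the first state of $\pi$. Let $\omega_q$ be the prefix ending with $\kappa_q$. The link $\kappa_q$ is supplied by Lemma 5. It leads to the last state of $\pi_{<l_q}$, and its displacement $u$ is $Hx_n(\pi_{<l_q})$ minus the fast part of the path built so far. Thus
$$Hx_N(\omega_q)=Hx_n(\pi_{<l_q})+O(\alpha).\tag{7}$$

These errors do not accumulate, because each link aims from the actual current value. To check the hypothesis of Lemma 5, apply it with the fixed bound $|u|\le2a+1$, where $a$ bounds the fast parts of all $\pi_{<l}$. The first link satisfies this bound. If $\kappa_q$ does, then (5) and (7) put the fast part after the next block within $O(\alpha)$ of $Hx_n(\pi_{<l_q+1})$. For large $m$ this error is at most $1$, so $\kappa_{q+1}$ satisfies the bound too.

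The links and the errors in (5) change the slow part by at most $(R+1)\cdot O(\alpha^{-2h})/N=O(\alpha)$ in total. With (6) and (7), this shows that the slow and fast parts of $\omega_q$ are within $O(\alpha)$ of those of $\pi_{<l_q}$. Hence
$$\xi_N(\omega_q)=\xi_n(\pi_{<l_q})+O(\alpha).\tag{8}$$
For $q=R+1$, this is the first claim.

*Bounding the drop.* By (3) and (8),
$$D_N\operatorname{eff}(\omega_q)=D_n\operatorname{eff}(\pi_{<l_q})+O(\alpha).$$
We also have $\operatorname{eff}(\pi_{<l})-\operatorname{drop}(\pi_l)\ge-\operatorname{drop}(\pi)$. By (5), it follows that
$$D_N\operatorname{eff}(\sigma)\ge-D_n\operatorname{drop}(\pi)-O(\alpha)\tag{9}$$
for every prefix $\sigma$ of $\pi'$ that ends in a block, including at either end of the block. Inequality (9) also holds for the empty prefix and for $\pi'$ itself. So it holds at both ends of every link. Within a link, the normalized effect stays within $O(\alpha)$ of the segment joining its values at the ends. By convexity, (9) holds for all prefixes. ∎

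### 3.4 Proof of Theorem 1

**Non-strongly connected VASS.** A *chain* is a sequence $\Gamma=(C_1,\dots,C_r)$ of distinct SCCs of $\mathcal A$, each reachable from the previous one. A *$\Gamma$-run* is a tuple $(\pi_1,\dots,\pi_r)$, where $\pi_l$ is a path in $C_l$. Its length and drop are those of the concatenated sequence of transitions. Let $\mathcal L_\Gamma(n)$ be the largest length of a $\Gamma$-run with drop at most $\vec n$.

Every path becomes a run of some chain after deleting $O(1)$ transitions. Every run becomes a path after inserting $O(1)$ transitions. Hence
$$\max_\Gamma\mathcal L_\Gamma(n-O(1))\le\mathcal L(n)\le\max_\Gamma\mathcal L_\Gamma(n+O(1))+O(1).\tag{10}$$

**Finding the exponents.** Fix $h\ge2$ and a chain $\Gamma$. Starting with $e_0=\vec1$, apply Lemma 4 to $C_l$ and $e_{l-1}$ to obtain $e_l$ and $\tau_l$, for $l=1,\dots,r$. Let $k_\Gamma$ be the largest of all the values $\tau_l(t)$. We record three consequences.

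1. In a $\Gamma$-run with drop at most $\vec n$ and length at most $n^h$, every $\pi_l$ is $n$-tame in $C_l$. Indeed, if the earlier paths are tame, then $\operatorname{drop}(\pi_l)(i)=O(n^{e_{l-1}(i)})$, and Lemma 4(a) applies. In particular, such a run has length $O(n^{k_\Gamma})$.

2. For large $M$, there is a *reserve run* $(\varrho_1,\dots,\varrho_r)$, executable from counter values $O(M)$, in which counter $i$ is at least $M^{e_l(i)}$ from the end of $\varrho_l$ onwards. To get it, take a common $b$ in Lemma 4(c), and use scale $b^{r-l}M$ in $C_l$.

3. We have $\mathcal L_\Gamma(n)=\Omega(n^{k_\Gamma})$. Follow a reserve run with $M=\Theta(n)$ up to and including a component where $k_\Gamma$ is attained. Then execute the cycle that Lemma 3 provides for $[g(\lfloor\eta M\rfloor)]$, with a small constant $\eta>0$.

Call $h$ *successful* if $k_\Gamma<h$ for all chains. By item 3, $h$ is successful whenever $\mathcal L(n)=O(n^{h-1})$. So some $h$ is successful.

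Suppose that $h$ is successful. By item 1, for large $n$ no run with drop at most $\vec n$ has length exactly $n^h$. Taking prefixes excludes longer runs as well. So item 1 applies to all runs with this drop, and $\mathcal L_\Gamma(n)=\Theta(n^{k_\Gamma})$. By (10), $\mathcal L(n)=\Theta(n^k)$ with $k=\max_\Gamma k_\Gamma<h$. The least successful value is therefore $h=k+1$, which we fix from now on.

**Comparing two scales.** Fix $\Gamma$, and put
$$\varphi(n)=\frac{\mathcal L_\Gamma(n)}{n^{k_\Gamma}}=\Theta(1),\qquad \delta'=\frac1{h(2h+2)^h}\ge\delta .$$
Take a longest $\Gamma$-run with drop at most $\vec n$. Apply Lemma 7 to each of its paths, at the root of the corresponding tree, to obtain $(\pi'_1,\dots,\pi'_r)$ at scale $N$. Write $\alpha=\alpha_0$. By (3), normalized effects and transition counts change by $O(\alpha)$. Transitions with exponent below $k_\Gamma$ contribute $O(1/m)$ to the normalized length at either scale. So the new run has length $N^{k_\Gamma}(\varphi(n)+O(\alpha))$.

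The original run satisfies, for all $l$ and $i$,
$$n+\sum_{l'<l}\operatorname{eff}(\pi_{l'})(i)-\operatorname{drop}(\pi_l)(i)\ge0 .$$
Divide by $n^{e_l(i)}$, and compare with the same expression for the new run at scale $N$. The initial value has exponent $e_0(i)$, and the effects have exponents $e_{l'}(i)$. Terms whose exponent equals $e_l(i)$ change by $O(\alpha)$. Terms with a smaller exponent are $O(1/m)$ at both scales. The normalized drop increases by at most $O(\alpha)$. Thus, starting from $\vec N$, counter $i$ is at least $-a\alpha N^{e_l(i)}$ throughout $\pi'_l$, for a constant $a$.

Take a reserve run with $M=\lceil(a\alpha)^{1/h}N\rceil=O(m^{-\delta'}N)$. For large $m$ we have $a\alpha\le1$, so $M^{e_l(i)}\ge a\alpha N^{e_l(i)}$. Interleave the two runs as
$$\varrho_1,\pi'_1,\varrho_2,\pi'_2,\dots,\varrho_r,\pi'_r,$$
adding $O(1)$ connecting transitions. The reserve covers the deficit at every moment. Therefore, for a constant $a'$,
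$$\mathcal L_\Gamma\bigl(\lfloor N(1+a'm^{-\delta'})\rfloor\bigr)\ge N^{k_\Gamma}\bigl(\varphi(n)-a'm^{-\delta'}\bigr).\tag{11}$$

**Proof of (A).** Given large $n$ and $n'$, put $m'=\min(n,n')$ and $N=\lfloor n'(1-2a'(m')^{-\delta'})\rfloor$. Then $m\ge m'/2$, so $N(1+a'm^{-\delta'})\le n'$. By (11) and the monotonicity of $\mathcal L_\Gamma$, we get $\varphi(n')\ge\varphi(n)-O((m')^{-\delta'})$. Exchanging $n$ and $n'$ gives
$$|\varphi(n)-\varphi(n')|=O\bigl(\min(n,n')^{-\delta'}\bigr).$$
Hence $\varphi$ has a limit $c_\Gamma>0$, and $\varphi(n)=c_\Gamma+O(n^{-\delta'})$. By (10), part (A) holds with $c=\max\{c_\Gamma: k_\Gamma=k\}$.

**Proof of (B).** We find $k$ by trying $h=2,3,\dots$ until a value is successful. All constants and thresholds in the proof are computable. They are obtained, by the finite inductions above, from explicit rational matrices, explicit Laurent polynomials, and the parametric linear programs in the proof of Lemma 4. None depends on the value of any $c_\Gamma$.

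So we can compute $a''$ and $n_0$ with $|\mathcal L(n)/n^k-c|\le a''n^{-\delta}$ for $n\ge n_0$. Choose such an $n$ with $a''n^{-\delta}\le\varepsilon$. Compute $\mathcal L(n)$ by exploring the finitely many computations from $\vec n$, and return $\mathcal L(n)/n^k$. ∎

## 4 Leading Constants and Error Terms

**Theorem 8.** *The strongly connected VASS $\mathcal A_{\rm buf}$ satisfies $\mathcal L(n)=12(1-\ln2)\,n^2+O(n\log n)$. In particular, its leading constant is transcendental.*

The sum of the counters is a positive quasi-ranking function for $\mathcal A_{\rm buf}$. So this example lies in the class analysed in [5].

*Proof.* Start from $\vec n$ and put $a=2n$. We always have $x+x'=a$. After $j$ departures from $p$, we have $y+y'=b_j$, where $b_j=a-j$. Let $z_j$ be the number of loops at $p$ executed after exactly $j$ departures, and let $Z=\sum_{j<a}z_j$. No such loop is possible once $j=a$. All counters lie in $[0,a]$, so the loops at $q$ and at $r$ are each used $Z+O(n)$ times. The computation thus has length $3Z+O(n)$.

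Put $w_j=ab_j/(a+b_j)$, a decreasing sequence with $w_0=n$ and $w_a=0$. For $J<a$, define
$$S_J=\sum_{j\le J}\frac{z_j}{w_j}=\sum_{j\le J}\frac{z_j}{a}+\sum_{j\le J}\frac{z_j}{b_j}.$$
Summation by parts gives $Z=\sum_{J<a}(w_J-w_{J+1})S_J$.

The departures to $r$ split the stays $0,\dots,J$ at $p$ into groups. Within a group, $x'$ increases with every loop at $p$ and never decreases. So each group contributes at most $1$ to $\sum z_j/a$. The departures to $q$ give a second grouping. Using $y'$ in the same way, the number of loops in such a group is at most its last, and smallest, value $b_j$. So each group contributes at most $1$ to $\sum z_j/b_j$. There are at most $J+2$ groups altogether, so $S_J\le J+2$.

For the lower bound, loop at $p$ until $x=0$ or $y=0$. If $y=0$, refill completely at $q$. Otherwise, refill completely at $r$. This can be continued until $y+y'=0$. Disregard the first and last group of each grouping. Every remaining group delimited by $r$ has exactly $a$ loops. A remaining group delimited by $q$ starts with $y=b_j<a$, and so contains at most one departure to $r$. It has at least $b_j-1$ loops and contributes at least $1-1/b_j$. These values $b_j$ are distinct, so $S_J\ge J-O(\log n)$.

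The maximum of $Z$ is therefore
$$\sum_{j<a}w_j+O(n\log n)=\sum_{b=1}^{a}\frac{ab}{a+b}+O(n\log n)=(1-\ln2)\,a^2+O(n\log n).$$
Finally, $\ln2$ is transcendental by the Hermite–Lindemann theorem [6]. ∎

**Theorem 9.** *For every $k\ge3$, there is a VASS, not necessarily strongly connected, such that $\mathcal L(n)\sim cn^k$ with $c>0$, but $\mathcal L(n)-cn^k$ is not $o(n^{k-1/k})$.*

*Proof.* Take VASS $\mathcal B_k$ and $\mathcal B_{k-1}$ on disjoint counters, with termination complexities $\Theta(n^k)$ and $\Lambda=\Lambda(n)=\Theta(n^{k-1})$. Such VASS exist; see, for example, [2, Lemma 6]. Let $f$ be the dimension of $\mathcal B_k$. Add counters $v,u,u',x,x'$, and let $K$ be a large constant. The VASS $\mathcal A$ has five phases, with zero transitions from all states of each phase to all states of the next.

1. Loops remove one unit from any counter of $\mathcal B_k$ and add $K$ to $v$.
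2. $\mathcal B_k$ runs, and each step also increments $u$.
3. $\mathcal B_{k-1}$ runs, and each step also increments $u'$.
4. A loop decrements $u$ and $u'$, and increments $x$.
5. Two states have loops moving one unit from $x$ to $x'$ and from $x'$ to $x$, respectively. Each switch between these states decrements $v$.

Let $\mathcal A'$ be the same VASS, except that phase 4 does not decrement $u$.

Put $V=(1+Kf)n$. If phase 1 leaves $w\le fn$ units in the counters of $\mathcal B_k$, then $v=V-Kw$. Phase 2 then has at most $a(w+1)^k$ steps, for a constant $a$ independent of $K$. If phase 4 has $X$ steps, then phase 5 has maximal length $vX+O(n^{k-1})$. Phases 1, 3 and 4 have $O(n^{k-1})$ steps. In both systems $X\le\Lambda+n$, and in $\mathcal A$ also $X\le a(w+1)^k+n$.

Choose $K$ so that $a(w+1)^k\le Kw\Lambda/2+a$ for all large $n$ and all $w\le fn$. In both systems, the length is then at most
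$$V\Lambda-Kw\Lambda/2+O(n^{k-1}).$$
Taking $w=0$ shows that $\mathcal L_{\mathcal A'}(n)=V\Lambda+O(n^{k-1})$.

In $\mathcal A$, if $a(w+1)^k\le\Lambda/2$, the length is at most $V\Lambda/2+O(n^{k-1})$. Otherwise $w=\Omega(n^{1-1/k})$. Conversely, leaving a suitable $\Theta(n^{1-1/k})$ units in each counter of $\mathcal B_k$ allows $X\ge\Lambda$. Hence $\mathcal L_{\mathcal A}(n)=V\Lambda-\Theta(n^{k-1/k})$.

By Theorem 1, both systems have a leading term, and it is the same term $cn^k$. Their complexities differ by $\Theta(n^{k-1/k})$, so at least one of them has the claimed property. ∎

## 5 Conclusions

Every polynomial VASS has a leading constant, which can be approximated effectively and is approached with a polynomially small relative error. The best exponent in this error remains open. Our $\delta$ is far below the upper limit $1/k$ of Theorem 9, and for strongly connected linear VASS the construction of [5] already gives the smaller error $O(\sqrt n)$. We also leave open the complexity of approximating $c$, and the decidability of comparing it exactly with a rational number.

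# Technical Appendix

## A Proof of Lemma 2

Transitions with $\tau(t)=j+1$ occur $O(n)$ times in $\pi$. A subpath that avoids them uses fewer than $|Q|$ outer transitions, since each of these moves forward in the order of the components of the remaining graph. So $\pi$ contains $O(n)$ occurrences of outer transitions.

Make each of these occurrences a piece. For every inner $t$, also cut after every $n^{\tau(t)-j-1}$-th occurrence of $t$. This gives $O(n)$ pieces. Each piece other than an outer transition lies in a child and obeys the count bounds for depth $j+1$. Its swing is at most twice that of $\pi$, so it is tame in that child.

By induction from the leaves and (N1), every piece $\sigma$ has $\|\sigma^\circ\|'_{\nu,n}=O(1)$. Thus $\|\pi^\circ\|'_{\nu,n}=O(n)$. Also $D_nU\pi^\circ=D_n\operatorname{eff}(\pi)+O(1/n)=O(1)$. Hence $\|\pi^\circ\|_{\nu,n}=O(1)$. ∎

## B Proof of Lemma 3

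We use induction from the leaves. For a small constant $\eta>0$, put $R=\lfloor\eta n\rfloor$ and
$$z^{(l)}=[lz/R]-[(l-1)z/R]\qquad(1\le l\le R).$$
These integer circulations sum to $z$. We have $z^{(l)}=z/R+O(1)$, with a constant independent of $\eta$. Since $z(t)=\Omega(n)$, we can fix $\eta$ so that $z^{(l)}(t)\ge1$ for all outer $t$.

Write $z^{(l)}=y+\sum_\mu z_\mu$. All components are integral. Since $\|z\|'_{\nu,n}=O(n)$, we have $|y|=O(1)$ and $\|z_\mu\|_{\mu,n}=O(1)$. Let $\theta_\mu$ be a fixed cycle in $\mu$ through all its transitions, and let $b$ be an integer constant exceeding the bound on $|y|$.

The circulation $y+b\sum_\mu\#\theta_\mu$ is bounded and positive on all transitions of $\nu$. Realize it by a cycle at the prescribed state. For $t$ in $\mu$, the circulation $z_\mu-b\#\theta_\mu$ has value $z(t)/R-O(1)=\Omega(n^{\tau(t)-j-1})$, because $\tau(t)-j-1\ge1$. By induction, it is realized by a tame cycle in $\mu$. Inserting these cycles into the first one gives a cycle $\gamma_l$ with $\#\gamma_l=z^{(l)}$ and $D_n\operatorname{swing}(\gamma_l)=O(1)$.

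Let $\gamma=\gamma_1\cdots\gamma_R$. The effect of its first $l$ factors is $(l/R)Uz+O(1)$, so $D_n\operatorname{swing}(\gamma)=O(1)$. The count bounds follow from (N2). ∎

## C Proof of Lemma 4

Start with all exponents equal to $h$. Then (a) holds. We lower the exponents one at a time while preserving (a), and rebuild the tree and the norms after each change.

For the current exponents, consider the polytope
$$K_n=\{z\in Z_C:\ z\ge0,\ \ \|z\|_{C,n}\le1,\ \ (Uz)(i)\ge-n^{e_0(i)}\text{ for all } i\},$$
which contains $0$. Take any prefix of a path as in (a), and close it into a cycle with $O(1)$ transitions. This cycle again satisfies the hypothesis of (a), so it is tame. By Lemma 2, its count vector lies in a constant multiple of $K_n$.

By (N1), $K_n$ is defined by linear inequalities with coefficients in $\mathbb Q(n)$. Cramer's rule expresses its finitely many candidate vertices as rational functions of $n$. Their feasibility and the order of their objective values stabilize above a computable threshold. Beyond it, the maximum over $K_n$ of each $z(t)$ and each $(Uz)(i)$ is a computable non-negative rational function. For every integer $p$, such a function is either $\Omega(n^p)$ or $O(n^{p-1})$.

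Apply the following rules as long as possible.

* If $\max_{K_n}z(t)=O(n^{\tau(t)-1})$, decrease $\tau(t)$ by one.
* If $e(i)>e_0(i)$ and $\max_{K_n}(Uz)(i)=O(n^{e(i)-1})$, decrease $e(i)$ by one.

The first rule never applies when $\tau(t)=1$. Indeed, by (N1), $K_n$ contains $\eta n\#\theta$ for a cycle $\theta$ through all transitions and a small constant $\eta>0$. Both rules preserve (a), by the observation about prefixes. For the second rule, the lower bound on prefix effects comes from the assumption on the drop.

When no rule applies, call counter $i$ *raised* if $e(i)>e_0(i)$. Let $g(n)$ be the sum of one maximizer for each transition and one for each raised counter. Then $\|g(n)\|_{C,n}=O(1)$ and $g(n)(t)=\Omega(n^{\tau(t)})$, which proves (b). For raised $i$, we also have
$$(Ug(n))(i)\ge\Omega(n^{e(i)})-O(n^{e_0(i)})=\Omega(n^{e(i)}).$$

For (c), apply Lemma 3 to $[g(n)]$. We get integers $a,n_0$ and cycles $\gamma_n$ for $n\ge n_0$, all starting at one state. They have swing at most $an^{e(i)}$ in every counter, and effect at least $n^{e(i)}/a$ in every raised counter. Put $n_l=2^ln_0$. In stage $l=0,1,\dots$, execute $\gamma_{n_l}$ exactly $a^22^h$ times. Stop after the first stage with $n_l\ge M$.

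On a raised counter, stage $l$ has drop at most $an_l^{e(i)}$ and effect at least $an_{l+1}^{e(i)}$. So the whole path has drop $O(1)$ and effect at least $M^{e(i)}$ there. On any other counter, the swing is bounded by a geometric sum of order $M^{e(i)}=M^{e_0(i)}$. Hence (c) holds for a sufficiently large $b$. ∎
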